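# A Short Proof of the Chernoff–Stein Lemma under a Tunable Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit Kamatsuka's formulation of simple hypothesis testing, in which a randomized test is scored by the tunable loss of Liao *et al.* Its main theorem states that the optimal type II exponent is the Kullback–Leibler divergence, for every level $\epsilon\in(0,1)$ and every tuning parameter $\nu\in[1,\infty]$. We give a short, self-contained proof that treats all $\nu$ and $\epsilon$ at once, using one explicit test and the sign of one derivative. The same test shows that the Bayesian exponent is the Chernoff information for every $\nu$.

## I. Introduction

In simple hypothesis testing, one decides which of two known distributions has generated an i.i.d. sample. Neyman and Pearson [1] proposed minimizing the type II error under a bound on the type I error. By the Chernoff–Stein lemma [2], this minimum decays exponentially at a rate equal to the Kullback–Leibler divergence. When the two errors are averaged under a prior, the rate is the Chernoff information [3], [4].

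Liao *et al.* [5] defined a family of losses, indexed here by $\nu\in[1,\infty]$, that runs from the log-loss to the soft 0-1 loss. Kamatsuka [6] measured both errors of a randomized test with this loss and found that the Chernoff–Stein exponent is unchanged [6, Thm 2]. The proof there, the only one we know of, is written out for $1<\nu<\infty$. It uses relative typical sets, the asymptotic equipartition property (AEP), an auxiliary lemma based on Jensen's inequality, and two Bernoulli-type inequalities.

This paper offers the following.

- We prove [6, Thm 2] from two elementary inequalities, (2) and (3) below, with no typical sets, no limit theorem of probability and no case distinction in $\nu$ (Theorem 1). The classical Chernoff–Stein lemma is not assumed. The argument includes $\nu=1$, where deterministic tests fail, and gives the converse at every fixed level $\epsilon$.
- With the same test, we replace the Bayesian lower bounds of [6, Thm 3] by the exact exponent (Theorem 2). This value can also be deduced from known results on conditional entropy (Remark 4), so we claim only the short derivation.

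The ingredients have earlier sources. Our test has the form of the most powerful test for $\nu=1$ in [6, Thm 1], although we do not use its optimality. It is also a binary version of the stochastic likelihood decoder of Yassaee *et al.* [7]. The closest argument to our direct part is that of Cheng [8], who used the quantum analogue of this test to attain the Stein and Hoeffding exponents for ordinary error probabilities. Chernoff-type bounds on the log-loss of a posterior go back to Rényi, Hellman and Raviv, and Vajda (see [9], [10]). Our converse is the standard change of measure with a moment bound (cf. [11], [12]). What we add is the observation that, under the log-loss, this test meets the Neyman–Pearson requirement at every rate below the divergence, and so serves for all $\nu$ simultaneously.

## II. Preliminary

Logarithms are natural, and $-\log 0=\infty$.

### A. Simple hypothesis testing

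Let $p_0,p_1$ be distributions on a finite set $\mathcal X$, with no assumption on their supports. Under $H_i$, the sample $X^n$ is i.i.d. with law $p_i$. Write $P=p_0^{\otimes n}$ and $Q=p_1^{\otimes n}$. The expectations $\mathbb E_0$ and $\mathbb E_1$ are sums over the supports of $P$ and $Q$, respectively.

**Definition 1.** The Kullback–Leibler divergence and the Chernoff information are

$$
D:=\sum_{x:\,p_0(x)>0}p_0(x)\log\frac{p_0(x)}{p_1(x)},\qquad
C:=-\log\inf_{0<s<1}\rho(s),
$$

where $\rho(s):=\sum_x p_0(x)^{1-s}p_1(x)^s$.

Both lie in $[0,\infty]$, and $D<\infty$ exactly when $p_1>0$ on the support of $p_0$. The next classical result is needed only for the converse part of Theorem 2.

**Proposition 1** ([3], [4, Thm 11.9.1]). For a prior $(\pi_0,\pi_1)$ with positive entries,

$$
\lim_{n\to\infty}-\frac1n\log\sum_{x^n}\min\{\pi_0P(x^n),\pi_1Q(x^n)\}=C .
$$

### B. Tunable loss

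**Definition 2** ($\nu$-loss [5]). The loss for giving probability $u\in[0,1]$ to the correct decision is

$$
\ell_\nu(u):=\int_u^1 v^{-1/\nu}\,dv=
\begin{cases}
-\log u, & \nu=1,\\
\frac{\nu}{\nu-1}\bigl(1-u^{(\nu-1)/\nu}\bigr), & 1<\nu<\infty,\\
1-u, & \nu=\infty .
\end{cases}
\tag{1}
$$

The integrand lies between $1$ and $1/v$. Hence, for all $\nu\in[1,\infty]$,

$$
1-u\le \ell_\nu(u)\le-\log u. \tag{2}
$$

We also need, for $z\ge0$ and $0<s\le1$,

$$
\log(1+z)=\int_0^z\frac{dv}{1+v}\le\int_0^z\frac{dv}{v^{1-s}}=\frac{z^s}{s}, \tag{3}
$$

which holds because $v^{1-s}\le\max\{1,v\}\le 1+v$.

## III. Hypothesis Testing under the Tunable Loss

We recall the problem of [6] in shorter notation. A randomized test is a function $t\colon\mathcal X^n\to[0,1]$, where $t(x^n)$ is the probability of accepting $H_0$. This probability is written $\delta_n^*(x^n,0)$ in [6].

**Definition 3** (Errors). The $\nu$-type I and $\nu$-type II errors of $t$ are

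$$
\alpha_\nu(t):=\mathbb E_0[\ell_\nu(t)],\qquad
\bar\beta_\nu(t):=\mathbb E_1[\ell_\nu(1-t)].
$$

For a prior $(\pi_0,\pi_1)$ with positive entries, its $\nu$-Bayesian error is $r_\nu(t):=\pi_0\alpha_\nu(t)+\pi_1\bar\beta_\nu(t)$.

**Definition 4** (Exponents). Put $\beta_n^*:=\inf\{\bar\beta_\nu(t):\alpha_\nu(t)<\epsilon\}$ and $r_n^*:=\inf_t r_\nu(t)$, where $t$ ranges over tests on $\mathcal X^n$. Then

$$
B_{\nu,\epsilon}:=\lim_{n\to\infty}-\frac1n\log\beta_n^*,\qquad
D_\nu^*:=\lim_{n\to\infty}-\frac1n\log r_n^* .
$$

The existence of these limits in $[0,\infty]$ is part of the theorems below.

## IV. Main Results

We begin with the Neyman–Pearson setting.

**Theorem 1** ([6, Thm 2]). For all $\nu\in[1,\infty]$ and $\epsilon\in(0,1)$,

$$
B_{\nu,\epsilon}=D .
$$

The proof is in Appendix A.

**Remark 1.** The endpoint $\nu=1$ requires randomization. At a sequence that is possible under both hypotheses, a deterministic test has infinite log-loss under one of them. Thus the indicator test used in [6] does not extend to $\nu=1$. Nor does the reduction to the classical lemma through $\ell_\nu\le\frac{\nu}{\nu-1}\ell_\infty$.

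**Remark 2.** The converse in [6] is written for tests with $\alpha_\nu\le\epsilon'$, where $\epsilon'$ is also the width of the typical set and is finally sent to zero. To reach a fixed level $\epsilon$, these two roles of $\epsilon'$ must be separated. Appendix A works at the level $\epsilon$ from the start.

**Remark 3.** The proof uses no property of the loss other than (2). The two errors may therefore be measured by any two losses satisfying (2). For example, the type II error may be the ordinary error probability while the type I error is $\alpha_\nu$.

The Bayesian setting is handled by the same test.

**Theorem 2.** For all $\nu\in[1,\infty]$,

$$
D_\nu^*=C .
$$

The proof is in Appendix B.

**Remark 4.** For $\nu=1$, $r_n^*$ is the conditional entropy of the hypothesis given $X^n$, whose exponent is known to be $C$ [10], [13]. For $\nu>1$, [5, Lem 1] gives $r_n^*=\ell_\nu(e^{-H_\nu})$, where $H_\nu$ is the corresponding Arimoto conditional entropy. The exponent of $H_\nu$ was found by Wu *et al.* [14, Thm 1]. Together these results give another route to Theorem 2.

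**Corollary 1** ([6, Thm 3]). Let $\mathrm{BC}_a:=\sum_xp_0(x)^ap_1(x)^{1-a}$. Then $D_\infty^*=C$, and for $1\le\nu<\infty$,

$$
D_\nu^*\ge-\log\max\{\mathrm{BC}_{\nu/2},\mathrm{BC}_{1-\nu/2}\}.
$$

*Proof.* By Theorem 2, it suffices to show $\mathrm{BC}_{\nu/2}\ge e^{-C}$. For $\nu<2$, this holds because $\mathrm{BC}_{\nu/2}=\rho(1-\nu/2)$. For $\nu=2$, the sum is $1$. For $\nu>2$, it is infinite if $D=\infty$, and at least $1$ by Jensen's inequality otherwise. ∎

**Example 1.** Take $p_0=\mathsf{Bern}(0.5)$ and $p_1=\mathsf{Bern}(0.7)$, as in [6]. Then $B_{\nu,\epsilon}\approx0.0872$ and $D_\nu^*\approx0.0213$ for every $\nu$ and $\epsilon$, whereas the bound in Corollary 1 vanishes at $\nu=2$.

## V. Conclusion

Every $\nu$-loss lies between the soft 0-1 loss and the log-loss. It is therefore enough to prove achievability for the log-loss and the converse for the soft 0-1 loss. In the Neyman–Pearson setting, these follow from a small positive and a small negative moment of the likelihood ratio, respectively. The same test attains the exact Bayesian exponent, which supplies the upper bound, and the lower bound for $\nu\ge2$, asked for in [6, Sec. V].

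## Appendix A: Proof of Theorem 1

Fix a real number $R\ne D$. Put $Z:=e^{nR}Q/P$ on the support of $P$, and

$$
m(s):=\sum_{x:\,p_0(x)p_1(x)>0}p_0(x)\left(\frac{e^{R}\,p_1(x)}{p_0(x)}\right)^{s},\qquad s\in\mathbb R .
$$

By independence, $\mathbb E_0[Z^s]=m(s)^n$ for $s>0$, and for all real $s$ if $D<\infty$. The function $m$ is smooth. If $D<\infty$, then $m(0)=1$ and $m'(0)=R-D$. If $D=\infty$, then $m(0)<1$. We can therefore fix $s$, independent of $n$, such that

$$
m(s)<1,\qquad\text{with } 0<s<1 \text{ if } R<D,\quad\text{and } s<0 \text{ if } R>D .
$$

**(Direct part):** Let $R<D$, and take

$$
t:=\frac{P}{P+e^{nR}Q}, \tag{4}
$$

with any value where $P=Q=0$. The upper bound in (2), followed by (3) with exponents $s$ and $1$ respectively, gives

$$
\begin{aligned}
\alpha_\nu(t)&\le\mathbb E_0[\log(1+Z)]\le m(s)^n/s,\\
\bar\beta_\nu(t)&\le\mathbb E_1\bigl[\log(1+e^{-nR}P/Q)\bigr]\le e^{-nR}\,\mathbb E_1[P/Q]\le e^{-nR}.
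\end{aligned}
$$

For large $n$ we have $m(s)^n/s<\epsilon$, and so $\beta_n^*\le e^{-nR}$. Letting $R\uparrow D$ yields $\liminf_n-\frac1n\log\beta_n^*\ge D$. If $D=\infty$, this completes the proof.

**(Converse part):** Let $R>D$, and let $t$ be any test with $\alpha_\nu(t)<\epsilon$. Then

$$
1-\epsilon\overset{(a)}{<}\mathbb E_0[t]
\overset{(b)}{\le}\mathbb E_0[Zt+Z^s]
\le e^{nR}\,\mathbb E_1[t]+m(s)^n
\overset{(a)}{\le}e^{nR}\bar\beta_\nu(t)+m(s)^n,
$$

where

- both steps $(a)$ use the lower bound in (2);
- $(b)$ holds pointwise, since $t\le Zt$ if $Z\ge1$, and $t\le1\le Z^s$ if $Z<1$.

Hence $\beta_n^*\ge e^{-nR}\,(1-\epsilon-m(s)^n)$, and $m(s)^n\to0$. Letting $R\downarrow D$ yields $\limsup_n-\frac1n\log\beta_n^*\le D$. ∎

## Appendix B: Proof of Theorem 2

**(Direct part):** Take the test (4) with $R=0$, and any $s\in(0,1)$. The upper bound in (2), followed by (3) with exponents $s$ and $1-s$ respectively, gives

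$$
\begin{aligned}
r_\nu(t)&\le\pi_0\,\mathbb E_0[\log(1+Q/P)]+\pi_1\,\mathbb E_1[\log(1+P/Q)]\\
&\le\left(\frac{\pi_0}{s}+\frac{\pi_1}{1-s}\right)\rho(s)^n .
\end{aligned}
$$

Thus $\liminf_n-\frac1n\log r_n^*\ge\sup_{0<s<1}\{-\log\rho(s)\}=C$.

**(Converse part):** By the lower bound in (2), every test satisfies

$$
r_\nu(t)\ge\sum_{x^n}\bigl\{\pi_0P\,(1-t)+\pi_1Q\,t\bigr\}\ge\sum_{x^n}\min\{\pi_0P,\pi_1Q\}.
$$

Proposition 1 then gives $\limsup_n-\frac1n\log r_n^*\le C$. ∎
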